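# Sharp Error Bounds for Dynamic Benchmark Targeting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker with discount factor $\delta$ wants the present value of her payoffs to be nearly as high as that of each of $n$ benchmark strategies, from every period and after every history. Payoffs lie in $[0,1]$ and are concave in her action. Schlag and Zapechelnyuk (2017) guarantee an error of order $((1-\delta)\ln n)^{1/3}$, and known tracking algorithms improve the cube root to a square root. We construct a rule with error at most $\sqrt{1-\delta}\,(\sqrt{\ln n}+\sqrt2)/(2\delta)$ and identify the sharp constants. As $\delta\to1$, the smallest worst-case error with two benchmarks is asymptotic to $c\sqrt{1-\delta}$, where $c\approx0.92$ is explicit. When first $\delta\to1$ and then $n\to\infty$, it is
$$\sqrt{1-\delta}\,\Big(\tfrac12\sqrt{\ln n}+\big(3\cdot2^{-8/3}+o(1)\big)(\ln n)^{-1/6}\Big).$$
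Suitably tuned, our rule attains both values. The second term is the cost of being unable to commit.

*Keywords:* Dynamic consistency, expert advice, discounting, minimax regret, optimal stopping.

*JEL classification numbers:* C44, C73, D81

## 1 Introduction

We study a decision maker who has no model of her environment, has several sources of advice, and may reconsider her plans at any time.

How far behind her best adviser must she be prepared to fall?

Which rule keeps this gap smallest?

How much of the gap would disappear if she could commit?

Schlag and Zapechelnyuk (2017) provide a framework for these questions, called *dynamic benchmark targeting*. A rule has error bound $\varepsilon$ if its discounted future payoff is never more than $\varepsilon$ below that of any of $n$ benchmarks, whatever the period of evaluation and the sequence of states. Their main theorem gives a rule with
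$$\varepsilon=\tfrac34\big(2(1-\delta)\ln n\big)^{1/3}+\tfrac7{96}\big(2(1-\delta)\ln n\big)^{2/3}.\tag{1}$$
They ask for better rules and for a lower bound that applies to all rules.

The exponent in (1) can be improved with existing tools. Algorithms that control regret on every time interval yield the order $\sqrt{(1-\delta)\ln n}$, and we do not claim this order as new. However, with many benchmarks and a patient decision maker, a bound obtained by averaging interval guarantees must exceed the optimum by a factor of about $\sqrt{\pi/2}$ or more (Section 3.3).

We design a rule that works with present values directly. Theorem 1 gives its error bound in closed form for every $n$ and $\delta$. Theorem 2 gives lower bounds for all rules as $\delta\to1$. They match our rule exactly when $n=2$, and in the first two terms as $n\to\infty$.

As a consequence, we can measure the price of dynamic consistency for a patient decision maker. With two benchmarks, the inability to commit multiplies the worst-case error by about $3.26$. With many benchmarks, the factor is $1+(\frac32+o(1))(2\ln n)^{-2/3}$. So the price vanishes in relative terms, and we find the exact rate at which it does.

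**Related Literature.** The best earlier guarantees that we know for this problem come from the literature on tracking (Herbster and Warmuth, 1998, 2001; Zinkevich, 2003). The closest paper is Cesa-Bianchi et al. (2012), whose analysis of the fixed-share rule covers discounted sums from any starting period. We compare these guarantees with ours in Section 3.3.

Several other criteria involve discounting or an unknown horizon. Kamble et al. (2016) approximate the minimax discounted regret evaluated in the first period only. Freund and Hsu (2008), Andoni and Panigrahy (2013), and Yang et al. (2026) discount the past. Andoni and Panigrahy find the sharp constant for that criterion with two experts. Gravin et al. (2016) study undiscounted regret at a geometric random time. Harvey et al. (2020) solve the two-expert problem in which regret is counted from the first period to an arbitrary later one, and their lower bound, like ours, uses a stopping time. Calder and Drenska (2026) report a recent algorithm of Cai et al. for which an unknown end date costs nothing to first order when experts are many. None of these criteria asks for a forward-looking guarantee after every history.

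We borrow several ideas. Continuation promises are used as in Abreu et al. (1990) and Kamble et al. (2016). Taking weights from the chords of a potential goes back to Cover (1965), and Andoni and Panigrahy (2013) do so with a truncated potential. Normalizing weights by a common shift is due to Audibert and Bubeck (2009), and Negrea et al. (2021) combine it with root-logarithmic regularizers, which are close relatives of our potential. Lemma 1 rests on a transport estimate of Mikulincer and Shenfeld (2022).

## 2 Example

A hospital chooses its staffing level each morning. It has two planning models, each of which recommends a level. The daily payoff is concave in the level and is scaled to $[0,1]$. The annual interest rate is 5%, so $\delta=e^{-0.05/365}$.

Suppose that management is evaluated only from the first day. It can then guarantee a present value within about 0.33% of the daily payoff range of the better model. If the first model builds a large lead, management can follow it almost exclusively, because later losses against the second model are covered by earlier gains.

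A new manager gets no credit for those gains. She will keep the inherited rule only if it would switch quickly should the second model become better. But a rule that switches quickly also reacts to noise, and so it risks losses against the first model.

The rule of Schlag and Zapechelnyuk (2017) guarantees every manager an error of at most 4.3%. Our rule guarantees 1.08%. By Theorem 2, the fraction of our guarantee that any other rule could save in the worst case tends to zero as decisions become more frequent.

## 3 Sharp Benchmark Targeting

### 3.1 Model

We use the model of Schlag and Zapechelnyuk (2017). The action set $A\subset\mathbb R^d$ is convex and compact, $\Omega$ is a set of states, and the payoff $u(a,\omega)\in[0,1]$ is concave in $a$. There are $n\ge2$ benchmark strategies $p_1,\dots,p_n$. We call these primitives a *decision problem*.

In period $t=1,2,\dots$, each benchmark $i$ recommends an action $r_t(i)\in A$. The decision maker chooses $a_t\in A$ and then observes $\omega_t$. The sequence $\bar\omega=(\omega_t)$ is arbitrary. Neither states nor recommendations depend on her choices. A *decision rule* $p$ determines $a_t$ from past states and from past and current recommendations.

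Write $x_t(i)=u(r_t(i),\omega_t)$. For $\delta\in(0,1)$ let
$$U_{t}(p,\bar\omega)=(1-\delta)\sum_{j\ge0}\delta^{j}u(a_{t+j},\omega_{t+j}),\qquad U_{t}(p_i,\bar\omega)=(1-\delta)\sum_{j\ge0}\delta^{j}x_{t+j}(i).$$

**Definition 1.** A rule $p$ has *error bound* $\varepsilon$ if $U_t(p_i,\bar\omega)-U_t(p,\bar\omega)\le\varepsilon$ for all $i$, $t$ and $\bar\omega$. The *minimax error* $\varepsilon^*(n,\delta)$ is the infimum of those $\varepsilon$ for which every decision problem with $n$ benchmarks admits a rule with error bound $\varepsilon$.

Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. We put
$$L=\sqrt{2\ln n},\qquad \eta=\sqrt{8\ln(1/\delta)},\qquad \sigma=\frac{1-\delta}{\delta\eta}.$$
Note that $\sigma\le\delta^{-1}\sqrt{(1-\delta)/8}$, and that $\sigma\sim\sqrt{(1-\delta)/8}$ as $\delta\to1$. The expected maximum of $n$ independent standard normal variables is denoted by $m_n$. It is classical (Cramér, 1946, Section 28.6) that
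$$m_n=L+O(L^{-1}\ln L)\quad\text{as }n\to\infty.\tag{2}$$

### 3.2 Decision Rule

The rule has two real parameters $\alpha<\beta$. Define
$$\kappa=\Phi(\beta)-\Phi(\alpha),\qquad g(z)=\frac{\max\{\Phi(\beta)-\Phi(z),0\}}{\kappa}\quad(z\in\mathbb R).$$
Thus $g(\alpha)=1$, and $g(z)=0$ for $z\ge\beta$.

Each benchmark carries a *handicap* $z_t(i)\in[\alpha,\beta]$, and the handicaps satisfy $\sum_ig(z_t(i))=1$. In period 1 they are all equal. In period $t$, the rule $p_{(\alpha,\beta)}$ chooses $a_t=\sum_i\lambda_t(i)r_t(i)$ with weights
$$\lambda_t(i)=\int_0^1g\Big(\frac{z_t(i)}\delta+\eta(\mu_t-y)\Big)dy,\tag{3}$$
where $\mu_t\in\mathbb R$ makes the weights sum to one. After observing the payoffs, it sets
$$z_{t+1}(i)=\min\Big\{\beta,\ \frac{z_t(i)}\delta+\eta\big(\nu_t-x_t(i)\big)\Big\},\tag{4}$$
where $\nu_t\in\mathbb R$ makes $\sum_ig(z_{t+1}(i))=1$.

Both shifts exist and are unique. Each of the two sums is continuous in the shift, is strictly decreasing while positive, and has limits $n\Phi(\beta)/\kappa>1$ and $0$. Since $g(z_{t+1}(i))\le1$, the new handicaps again lie in $[\alpha,\beta]$. So the rule stores $n$ numbers and solves two monotone scalar equations per period.

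Handicaps are divided by $\delta$, so past payoff differences earn interest. As long as the cap $\beta$ does not bind, an old observation counts for more than a recent one. All forgetting is done by the cap.

Let
$$\Gamma_n(\alpha,\beta)=\beta-\alpha+\frac{\varphi(\alpha)+(n-1)\varphi(\beta)}{\Phi(\beta)-\Phi(\alpha)},\qquad\Gamma_n=\inf_{\alpha<\beta}\Gamma_n(\alpha,\beta).$$

**Theorem 1.** *For all $n\ge2$, $\delta\in(0,1)$ and $\alpha<\beta$, the rule $p_{(\alpha,\beta)}$ has error bound*
$$\varepsilon=\sigma\,\Gamma_n(\alpha,\beta).\tag{5}$$
*For $\alpha=0$ and $\beta=L+\frac12$, this is at most*
$$\frac{\sqrt{1-\delta}}{2\delta}\big(\sqrt{\ln n}+\sqrt2\big).\tag{6}$$
*Moreover, $\Gamma_n\le L+\frac32L^{-1/3}+O(L^{-1}\ln L)$ as $n\to\infty$.*

The proof is in Appendix A. Since $\Gamma_n(\alpha,\beta)$ does not involve $\delta$, the same tuning serves every discount factor. Table 1 lists nearly optimal choices.

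| $n$ | $\alpha$ | $\beta$ | $\Gamma_n(\alpha,\beta)$ |
|---|---|---|---|
| 2 | −0.76 | 0.76 | 2.60 |
| 4 | −0.25 | 1.75 | 3.16 |
| 10 | 0.10 | 2.45 | 3.62 |
| 100 | 0.40 | 3.45 | 4.42 |

Table 1: Parameters of the rule.

### 3.3 Comparison to Known Rules

Suppose that a rule loses at most $R(T)$ in total, relative to any benchmark, over any $T$ consecutive periods. Summation by parts gives the error bound
$$(1-\delta)^2\sum_{T\ge1}\delta^{T-1}R(T).\tag{7}$$
Yang et al. (2026) use the same decomposition for discounting of the past.

Projected gradient ascent on the weights with step $\theta$ (Zinkevich, 2003) has $R(T)=1/\theta+\theta nT/8$. The best step gives the error bound $\sqrt{n(1-\delta)/2}$. Using a suitable $\ell_p$ norm in place of the Euclidean norm (Herbster and Warmuth, 2001; Gentile, 2003) gives $O(\sqrt{(1-\delta)\ln n})$. For the fixed-share rule, Corollary 1 of Cesa-Bianchi et al. (2012), with their $m_0=1$ and $U_0=1/(1-\delta)$, gives
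$$\sqrt{\frac{1-\delta}2\,\ln\frac{en}{1-\delta}}.$$

| $n$ | Bound (1) | Fixed share | Gradient ascent | Theorem 1 |
|---|---|---|---|---|
| 2 | 4.3% | 2.69% | 1.17% | 1.08% |
| 4 | 5.5% | 2.78% | 1.66% | 1.31% |
| 10 | 6.5% | 2.89% | 2.62% | 1.50% |
| 100 | 8.2% | 3.15% | 8.28% | 1.83% |

Table 2: Error bounds for $\delta=e^{-0.05/365}$.

Better interval guarantees cannot close the gap. If payoffs are linear and the benchmarks' payoffs are independent fair coins, every rule has $R(T)\ge(1-o(1))\,m_n\sqrt T/2$ as $T\to\infty$. Hence (7) is at least $(1-o(1))\sqrt{\pi/2}\,m_n\sigma$ as $\delta\to1$. In contrast, $\Gamma_n\le(1+o(1))\,m_n$ as $n\to\infty$.

## 4 The Price of Dynamic Consistency

We now turn to lower bounds. They apply to all rules, with no assumption of monotonicity or anonymity. Let $\underline\gamma_n$ and $\overline\gamma_n$ be the lower and upper limits of $\varepsilon^*(n,\delta)/\sigma$ as $\delta\to1$. By Theorem 1, $\underline\gamma_n\le\overline\gamma_n\le\Gamma_n$.

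**Theorem 2.** *(a) For two benchmarks,*
$$\underline\gamma_2=\overline\gamma_2=\Gamma_2=\min_{b>0}\Big\{2b+\frac{2\varphi(b)}{2\Phi(b)-1}\Big\}\approx2.601.$$
*(b) As $n\to\infty$, each of $\underline\gamma_n$, $\overline\gamma_n$ and $\Gamma_n$ equals*
$$\sqrt{2\ln n}+\frac32(2\ln n)^{-1/6}+O\Big(\frac{\ln\ln n}{\sqrt{\ln n}}\Big).$$

The proof is in Appendix A. Division by $\sqrt8$ gives the constants in the abstract.

The intuition for part (b) is as follows. Call a rule's worst future loss against a benchmark its *exposure* to that benchmark. Measure exposures in units of $\sigma$, and let $v$ be the smallest exposure that the rule ever reaches.

A large $v$ is costly because the rule never fully trusts any benchmark. Nature can first play randomly, so that some benchmark builds a lead, and then extract the remaining exposure. The best timing yields about $\sqrt{L^2+v^2}\approx L+v^2/(2L)$.

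A small $v$ is costly as well. At a history where the exposure to one benchmark is $v$, the rule can move away from that benchmark only slowly. Evaluated from this history, it loses about $1/v$ more against the others.

The sum $v^2/(2L)+1/v$ is smallest at $v=L^{1/3}$, where it equals $\frac32L^{-1/3}$.

Theorem 2 lets $\delta\to1$ first. Classical lower-bound constructions show that the order of (6), and its leading constant, are optimal more widely.

**Proposition 1.** *For all $n\ge2$ and $\delta\in(0,1)$, the minimax error is within universal constant factors of $\min\{1,\sqrt{(1-\delta)\ln n}\}$. If $n\to\infty$ and $(1-\delta)\ln n\to0$, then $\varepsilon^*(n,\delta)\sim\frac12\sqrt{(1-\delta)\ln n}$.*

The proof is in Appendix B.

Finally, let $\varepsilon^c(n,\delta)$ be the minimax error under commitment. It is defined as $\varepsilon^*$ is, except that the inequality in Definition 1 is required only for $t=1$.

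**Proposition 2.** *As $\delta\to1$, the ratio $\varepsilon^*(2,\delta)/\varepsilon^c(2,\delta)$ converges to $\sqrt{\pi/2}\,\Gamma_2\approx3.26$. The lower and upper limits of $\varepsilon^*(n,\delta)/\varepsilon^c(n,\delta)$ as $\delta\to1$ both equal*
$$1+\frac32(2\ln n)^{-2/3}+O\Big(\frac{\ln\ln n}{\ln n}\Big)\quad\text{as }n\to\infty.$$

The proof is in Appendix B.

## 5 Extensions

**General action sets.** If $A$ is not convex or $u$ is not concave, the decision maker can follow benchmark $i$ with probability $\lambda_t(i)$. The handicaps do not depend on the outcomes of these lotteries. So Theorem 1 holds for expected payoffs.

**Other time preferences.** Let the rule be tuned to $\delta$, and let future payoffs be evaluated with nonnegative weights $d_0,d_1,\dots$ that sum to one and satisfy $d_{j+1}\ge\delta d_j$. Put $d_{-1}=0$. For any bounded sequence $(y_j)$,
$$\sum_{j\ge0}d_jy_j=\sum_{k\ge0}\frac{d_k-\delta d_{k-1}}{1-\delta}\cdot(1-\delta)\sum_{j\ge0}\delta^jy_{k+j}.$$
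The right-hand side is a convex combination of normalized present values. Hence (5) also holds under these weights. In particular, it holds for every discount factor above $\delta$.

## 6 Conclusion

We have given an explicit rule for dynamic benchmark targeting. As $\delta\to1$, it is minimax optimal with two benchmarks and optimal to second order with many. The rule compounds past performance and limits how far any benchmark can fall behind.

Two questions remain open. We have not determined the limiting constant for any fixed $n\ge3$, and we do not claim that it is $\Gamma_n$. We have also not identified the third term in Theorem 2(b). The remainder there decays slowly, so (5) is the formula to use for moderate $n$.

## Appendix A. Proofs of the Theorems

### A.1 Proof of Theorem 1

The first lemma explains the choice of $\eta$. Its main step is the one-dimensional case of Mikulincer and Shenfeld (2022, Theorem 2). We include the argument for completeness.

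**Lemma 1.** *Let $\xi$ be independent of $Z$, have mean zero, and take values in an interval of length $\eta$. Then for every $c\in\mathbb R$,*
$$\mathbb E(Z+\xi-c)^+\le\mathbb E(Z/\delta-c)^+.$$

*Proof.* For $s\ge1$, let $q_s$ be the density of $\xi+\sqrt sZ$, and let $T_s(y)$ be its quantile of order $\Phi(y)$. The heat equation $\partial_sq_s=\frac12q_s''$ gives $\partial_sT_s=-\frac12(q_s'/q_s)(T_s)$. Therefore
$$\frac d{ds}\ln q_s(T_s)=\frac12(\ln q_s)''(T_s)=-\frac1{2s}+\frac{\operatorname{Var}(\xi\mid\xi+\sqrt sZ=T_s)}{2s^2}\le-\frac1{2s}+\frac{\eta^2}{8s^2}.$$
So $\ln(\sqrt s\,q_s(T_s))$ increases by at most $\eta^2/8$ over $[1,\infty)$. Since $|T_s(y)-\sqrt s\,y|\le\eta$, we have
$$\sqrt s\,q_s(T_s(y))=\mathbb E\,\varphi\Big(\frac{T_s(y)-\xi}{\sqrt s}\Big)\to\varphi(y)\quad\text{as }s\to\infty.$$
It follows that $T_1'(y)=\varphi(y)/q_1(T_1(y))\le e^{\eta^2/8}=1/\delta$.

Thus $D(y)=y/\delta-T_1(y)$ is nondecreasing. As $T_1(Z)$ has the law of $Z+\xi$, we have $\mathbb ED(Z)=0$. By convexity,
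$$(Z/\delta-c)^+\ge(T_1(Z)-c)^++D(Z)\mathbf 1\{T_1(Z)>c\}.$$
The mean of the last term is the covariance of two nondecreasing functions of $Z$, so it is nonnegative. □

Define the potential
$$f(z)=\frac{\varphi(\beta)}\kappa+\int_z^\infty g(y)\,dy.$$
It is convex, has derivative $-g$, and is constant on $[\beta,\infty)$. The convex function
$$F(z)=\frac{\mathbb E(Z-z)^++(1-\Phi(\beta))z}\kappa=\frac{\varphi(z)-z(\Phi(\beta)-\Phi(z))}\kappa$$
agrees with $f$ on $(-\infty,\beta]$ and has its minimum at $\beta$. Hence $f\le F$ everywhere. Apply Lemma 1 with $c=z/\delta$. For $z\le\beta$ and any $\xi$ as in the lemma, we obtain
$$\mathbb Ef(z/\delta-\xi)\le\mathbb EF(z/\delta-\xi)\le F(z)/\delta=f(z)/\delta.\tag{8}$$

**Lemma 2.** *Let $z\le\beta$, $\mu\in\mathbb R$ and $\lambda=\int_0^1g(z/\delta+\eta(\mu-y))\,dy$. Then for all $x\in[0,1]$,*
$$f\big(z/\delta+\eta(\mu-x)\big)\le f(z)/\delta+\eta\lambda(x-\mu).$$

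*Proof.* Denote the left-hand side by $\psi(x)$. It is convex on $\mathbb R$. The affine function $C(x)=(1-x)\psi(0)+x\psi(1)$ has slope $\eta\lambda$ and lies above $\psi$ on $[0,1]$. So it suffices to show that $C(\mu)\le f(z)/\delta$.

If $\mu\in[0,1]$, this is (8) with $\xi=\eta(X-\mu)$, where $X$ is Bernoulli with mean $\mu$. If $\mu\notin[0,1]$, convexity gives $C(\mu)\le\psi(\mu)=f(z/\delta)$, and we apply (8) with $\xi=0$. □

Define the *promise* to benchmark $i$ in period $t$ by
$$P_t(i)=z_t(i)+\sum_{j=1}^nf(z_t(j)).$$

**Lemma 3.** *For all $t$ and $i$, we have $\alpha\le P_t(i)\le\Gamma_n(\alpha,\beta)$.*

*Proof.* The lower bound holds because $f>0$. For the upper bound, regard $f$ on $[\alpha,\beta]$ as a function of $q=g(z)\in[0,1]$. Its derivative is
$$\frac{f'(z)}{g'(z)}=\frac{\Phi(\beta)-\Phi(z)}{\varphi(z)}=\int_0^{\beta-z}e^{-zy-y^2/2}\,dy.$$
This decreases in $z$, and hence increases in $q$. So $f$ is convex in $q$, which gives
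$$f(z)\le f(\beta)+g(z)\big(f(\alpha)-f(\beta)\big).$$
Since $\sum_jg(z_t(j))=1$,
$$\sum_jf(z_t(j))\le f(\alpha)+(n-1)f(\beta)=\frac{\varphi(\alpha)+(n-1)\varphi(\beta)}\kappa-\alpha.$$
It remains to add $z_t(i)\le\beta$. □

We now prove (5). Fix $t$ and consider the convex function
$$\Psi(\nu)=\eta\nu+\sum_jf\Big(\frac{z_t(j)}\delta+\eta(\nu-x_t(j))\Big).$$
Capping an argument at $\beta$ changes neither $f$ nor $g$. So the definition of $\nu_t$ says that $\Psi'(\nu_t)=0$, and $\nu_t$ minimizes $\Psi$. By Lemma 2 and $\sum_j\lambda_t(j)=1$,
$$\Psi(\nu_t)\le\Psi(\mu_t)\le\frac1\delta\sum_jf(z_t(j))+\eta\sum_j\lambda_t(j)x_t(j).$$
Concavity of $u$ gives $\sum_j\lambda_t(j)x_t(j)\le u(a_t,\omega_t)$. By (4),
$$P_{t+1}(i)\le z_t(i)/\delta-\eta x_t(i)+\Psi(\nu_t).$$
Combining these inequalities,
$$\delta\eta\big(x_t(i)-u(a_t,\omega_t)\big)\le P_t(i)-\delta P_{t+1}(i).$$
Take the discounted sum from any period $t$ onward. The right-hand side telescopes, and the promises are bounded. Hence
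$$U_t(p_i,\bar\omega)-U_t(p_{(\alpha,\beta)},\bar\omega)\le\sigma P_t(i).\tag{9}$$
Together with Lemma 3, this proves (5).

Next let $\alpha=0$ and $\beta=L+\frac12$. Since $L>1.17$, we have $\kappa>0.45$ and $n\varphi(\beta)=\varphi(0)e^{-L/2-1/8}<\varphi(0)/2$. As $\varphi(0)<0.4$,
$$\Gamma_n(\alpha,\beta)<L+\tfrac12+\frac{0.6}{0.45}<L+2.$$
This proves (6).

Finally, let $\alpha=L^{1/3}$ and $\beta=\sqrt{L^2+\alpha^2+2\ln(\alpha L)}$, so that $n\varphi(\beta)=\varphi(\alpha)/(\alpha L)$. The standard bounds
$$\frac{\varphi(y)}{y+1/y}\le1-\Phi(y)\le\frac{\varphi(y)}y\qquad(y>0)$$
give $\varphi(\alpha)/\kappa\le(\alpha+1/\alpha)(1+O(L^{-2}))$. Therefore
$$\Gamma_n(\alpha,\beta)\le\beta-\alpha+\Big(\alpha+\frac1\alpha\Big)\Big(1+\frac1{\alpha L}\Big)\big(1+O(L^{-2})\big)=\beta+\frac1\alpha+O(L^{-1}).$$
Since $\beta\le L+\alpha^2/(2L)+L^{-1}\ln(\alpha L)$, the last claim of the theorem follows. ■

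### A.2 Proof of Theorem 2

We use the following *linear problem*. The action set is the simplex in $\mathbb R^n$, the state space is $\{0,1\}^n$, and $u(a,\omega)=a\cdot\omega$. Benchmark $i$ always recommends the $i$th vertex.

Consider a rule $p$ with error bound $\varepsilon$. For a history $h$ of $t-1$ states, define the exposure
$$w_i(h)=\sup\{U_t(p_i,\bar\omega)-U_t(p,\bar\omega):\ \bar\omega\text{ begins with }h\}.$$
Then $w_i(h)\le\varepsilon$. Also $w_i(h)\ge0$, because benchmark $i$ may earn 1 forever. Let $\underline w=\inf_{i,h}w_i(h)$.

After $h$, draw the states i.i.d. from one of two laws. Under the *independent* law, the coordinates are independent fair coins. Under the *opposite* law, which we use for $n=2$, the state is $(1,0)$ or $(0,1)$ with equal probability. Put
$$M_k(i)=(1-\delta)\sum_{j=0}^{k-1}\delta^j\big(\omega_{t+j}(i)-\tfrac12\big),\qquad k=0,1,\dots,\infty.$$
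Define $M_k(0)$ in the same way from the decision maker's payoffs. These are bounded martingales with mean zero.

Following $k$ random states by a nearly worst continuation for benchmark $i$ shows that
$$w_i(h)\ge M_k(i)-M_k(0)+\delta^k\underline w.$$
This also holds for $k=\infty$, with $\delta^\infty=0$. Hence
$$\max_{i\ge1}\{M_k(i)-w_i(h)\}+\delta^k\underline w\le M_k(0).$$
By optional stopping, the left-hand side has nonpositive mean at every stopping time $K\le\infty$.

Now choose $h$ and a benchmark whose exposure is arbitrarily close to $\underline w$, and bound the other exposures by $\varepsilon$. The law of $(M_k(1),\dots,M_k(n))_{k}$ does not depend on $h$ and is symmetric in the benchmarks, so we may label the chosen benchmark 1. Thus, for every stopping time $K$,
$$\mathbb E\Big[\max\Big\{M_K(1)-\underline w,\ \max_{i\ge2}M_K(i)-\varepsilon\Big\}+\delta^K\underline w\Big]\le0.\tag{10}$$

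Fix $n$ and write $\gamma=\underline\gamma_n$, which is finite by Theorem 1. Choose discount factors $\delta\to1$ and rules for the linear problem such that $\varepsilon/\sigma\to\gamma$. Passing to a subsequence, assume that $\underline w/\sigma\to v\in[0,\gamma]$.

Let $W_1,\dots,W_n$ be standard Brownian motions on $[0,1]$. They are independent under the independent law, and $W_2=-W_1$ under the opposite law.

**Lemma 4.** *Let $0<s_0\le s_1\le1$. Let $G$ be continuous on $[0,s_0]\times\mathbb R$, with $G(0,0)<0$, and suppose that each $G(s,\cdot)$ has finitely many zeros. Let*
$$\tau=\inf\{s\le s_0:G(s,W_1(s))>0\},$$
*with $\tau=s_1$ if this set is empty. Then*
$$\mathbb E\Big[\max\Big\{W_1(\tau)-v,\ \max_{i\ge2}W_i(\tau)-\gamma\Big\}+v\sqrt{1-\tau}\Big]\le0.\tag{11}$$

*Proof.* Let $k(s)=\min\{k:\delta^{2k}\le1-s\}$, with $k(1)=\infty$. As $\delta\to1$, we have $\delta^{k(s)}\to\sqrt{1-s}$ and, for $i\ge1$,
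$$\operatorname{Var}\big(M_{k(s)}(i)/\sigma\big)=\frac{1-\delta}{4(1+\delta)\sigma^2}\big(1-\delta^{2k(s)}\big)\to s.$$
The increments of $(M_k(i)/\sigma)_{i\ge1}$ are independent over time and tend to zero uniformly. By the central limit theorem, the finite-dimensional distributions of $(M_{k(s)}(i)/\sigma)_{i\ge1}$ converge to those of $W$.

Fix $N$ and consider the grid $\{js_02^{-N}:1\le j\le2^N\}$. Let $\tau_N$ be the first grid point with $G(s,W_1(s))>0$, or $s_1$ if there is none. Apply (10) with $K=k(s)$, where $s$ is selected in the same way from the values $M_{k(s)}(1)/\sigma$.

After division by $\sigma$, the integrand is a function of finitely many values of the process, up to an error that vanishes uniformly. This function is almost surely continuous under the limit law, by the assumption on the zeros of $G$. It grows at most linearly, and second moments are bounded. So the expectations converge, and (11) holds for $\tau_N$.

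The set that defines $\tau$ is relatively open in $[0,s_0]$. Hence $\tau_N\to\tau$ on every continuous path. Dominated convergence completes the proof. □

**Part (a).** Use the opposite law and let $b=(\gamma-v)/2\ge0$. Then
$$\max\{W_1-v,\,-W_1-\gamma\}=|W_1+b|-(b+v).$$
Take $c>b$. Apply Lemma 4 with $s_0=s_1=1$ and $G(s,y)=|y+b|-c\sqrt{1-s}$. Almost surely $\tau<1$ and $|W_1(\tau)+b|=c\sqrt{1-\tau}$. So (11) becomes
$$(c+v)\,\mathbb E\sqrt{1-\tau}\le b+v.$$

Let $V(y)=\mathbb E|y+Z|=2\varphi(y)+y(2\Phi(y)-1)$. By the strong Markov property,
$$V(b)=\mathbb E|W_1(1)+b|=V(c)\,\mathbb E\sqrt{1-\tau}.$$
Hence $(c+v)V(b)\le(b+v)V(c)$ for all $c>b$, with equality at $c=b$. Differentiating at $c=b$ gives $V(b)\le(b+v)(2\Phi(b)-1)$, that is,
$$2\varphi(b)\le v\,(2\Phi(b)-1).$$
In particular $b>0$, and
$$\gamma=2b+v\ge2b+\frac{2\varphi(b)}{2\Phi(b)-1}=\Gamma_2(-b,b)\ge\Gamma_2.$$
Since $\gamma\le\overline\gamma_2\le\Gamma_2$, equality holds throughout. This proves (a).

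**Part (b).** By Theorem 1, it suffices to bound $\gamma$ from below. Use the independent law, and let $n$ be large. All implied constants are absolute. Put $m=m_{n-1}$, so that $m=L+O(L^{-1}\ln L)$ by (2). Define
$$s_1=\frac{m^2}{m^2+v^2},\qquad \Delta=\gamma-\sqrt{m^2+v^2},\qquad Y=\max_{i\ge2}W_i(s_1)-\gamma+v\sqrt{1-s_1}.$$
The variable $Y$ is independent of $W_1$ and has mean $-\Delta$.

Lemma 4 with $G\equiv-1$ gives $\Delta\ge0$. Theorem 1 then gives $0\le\gamma-m=O(L^{-1/3})$. Hence
$$\Delta=O(L^{-1/3}),\qquad v^2\le\gamma^2-m^2=O(L^{2/3}).\tag{12}$$
In particular, $s_1\ge\frac12$ for large $n$.

Now take $s_0\in(0,\frac12]$ and $\ell>0$, and put $\theta=v(1+s_0)/2$. Apply Lemma 4 with $G(s,y)=y-\theta s-\ell$. Since $1-\sqrt{1-s}\le(s+s^2)/2$ on $[0,1]$, we have
$$v(1-\sqrt{1-s})\le\theta s\quad\text{for }s\le s_0.$$
So if $W_1(s)-\theta s$ exceeds $\ell$ by time $s_0$, the integrand in (11) is at least $\ell$. Otherwise it is at least $Y$. By the formula for the maximum of a Brownian motion with drift, the second event has probability
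$$Q(\ell)=\Phi\Big(\frac{\theta s_0+\ell}{\sqrt{s_0}}\Big)-e^{-2\theta\ell}\,\Phi\Big(\frac{\theta s_0-\ell}{\sqrt{s_0}}\Big).$$
This event is independent of $Y$. So (11) gives $\ell(1-Q(\ell))\le\Delta\,Q(\ell)$. Note that $Q(0)=0$. Dividing by $\ell$ and letting $\ell\to0$,
$$1\le\Delta\Big(2\theta\,\Phi(\theta\sqrt{s_0})+\frac{2\varphi(\theta\sqrt{s_0})}{\sqrt{s_0}}\Big)\le\Delta\Big(v(1+s_0)+\frac{e^{-v^2s_0/8}}{\sqrt{s_0}}\Big).\tag{13}$$

With $s_0=\frac12$, this yields $1\le\Delta(\frac32v+\sqrt2)$. Together with (12), it shows that $v$ lies between two positive constant multiples of $L^{1/3}$.

For large $n$ we may therefore take $s_0=16v^{-2}\ln v$ in (13). This gives $1/\Delta\le v+(16\ln v+1)/v$, and so
$$\Delta\ge\frac1v-\frac{16\ln v+1}{v^3}=\frac1v-O(L^{-1}\ln L).$$
Also,
$$\sqrt{m^2+v^2}\ge m+\frac{v^2}{2m}-\frac{v^4}{8m^3},$$
and the last term is $O(L^{-5/3})$. Adding the two bounds and using the inequality of arithmetic and geometric means,
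$$\gamma\ge m+\frac{v^2}{2m}+\frac1{2v}+\frac1{2v}-O(L^{-1}\ln L)\ge m+\frac32m^{-1/3}-O(L^{-1}\ln L).$$
Substituting $m=L+O(L^{-1}\ln L)$ proves (b). ■

## Appendix B. Proofs of the Propositions

### B.1 Proof of Proposition 1

Consider the linear problem from period 1. Let the states be independent over time, with each coordinate a fair coin. Every rule earns $\frac12$ in expectation, so
$$\varepsilon^*\ge\varepsilon^c\ge\mathbb E\max_{i\ge1}M_\infty(i).\tag{14}$$

Let $2\le N\le n$ and $k=\lfloor\log_Nn\rfloor$. Label $N^k$ of the benchmarks by vectors $(i_1,\dots,i_k)\in\{1,\dots,N\}^k$, and let the others duplicate their payoffs. In each period toss $N$ fair coins. In periods congruent to $j$ modulo $k$, pay each benchmark according to coin $i_j$.

The maximum in (14) then separates over the $k$ classes of periods. Let $B_N(\rho)$ be the expected maximum of the $N$ centered and normalized present values of the coins under discount factor $\rho$. We obtain
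$$\varepsilon^*\ge\sum_{j=1}^k\delta^{j-1}\frac{1-\delta}{1-\delta^k}B_N(\delta^k)=B_N(\delta^k).$$

First take $N=2$ with opposite coins. Khintchine's inequality (Szarek, 1976) states that $\mathbb E|\sum_jc_j\epsilon_j|\ge(\frac12\sum_jc_j^2)^{1/2}$ for independent random signs $\epsilon_j$. It gives
$$\varepsilon^*\ge\sqrt{\frac{1-\delta^k}{8(1+\delta^k)}}\ge\tfrac14\sqrt{1-\delta^k}\ge\tfrac18\min\big\{1,\sqrt{(1-\delta)\ln n}\big\}.$$
Here we used $1-\delta^k\ge\frac12\min\{1,k(1-\delta)\}$ and $k\ge\frac12\ln n$. The matching upper bound follows from $\varepsilon^*\le1$ and, for $\delta\ge\frac12$, from (6).

Next fix $N$, take independent coins, and let $n\to\infty$ with $(1-\delta)\ln n\to0$. Then $1-\delta^k\sim(1-\delta)\ln n/\ln N\to0$. By the central limit theorem and boundedness of second moments, $B_N(\rho)\sim m_N\sqrt{(1-\rho)/8}$ as $\rho\to1$. Hence
$$\liminf\frac{\varepsilon^*}{\sqrt{(1-\delta)\ln n}}\ge\frac{m_N}{\sqrt{8\ln N}}.$$
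By (2), the right-hand side tends to $\frac12$ as $N\to\infty$. By (6), the upper limit is at most $\frac12$. ■

### B.2 Proof of Proposition 2

The estimates for $\varepsilon^c$ are classical in substance (Cover, 1965; Cesa-Bianchi and Lugosi, 2006).

Let $n=2$. The opposite law in (14) gives $\liminf_{\delta\to1}\varepsilon^c/\sigma\ge\mathbb E|Z|=\sqrt{2/\pi}$. For the rule $p_{(-\beta,\beta)}$, the initial handicaps are zero, so $P_1(i)=2\varphi(0)/\kappa$. Letting $\beta\to\infty$ in (9) gives $\varepsilon^c\le\sigma\sqrt{2/\pi}$. Theorem 2(a) now yields the first claim.

For general $n$, the independent law in (14) gives $\liminf_{\delta\to1}\varepsilon^c/\sigma\ge m_n$. For the upper bound, apply exponential weights with rate $\theta$ to the payoffs $\delta^{t-1}x_t(i)$. The usual argument by Hoeffding's lemma (Cesa-Bianchi and Lugosi, 2006, proof of Theorem 2.2) bounds the total regret by
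$$\frac{\ln n}\theta+\frac\theta8\sum_{j\ge0}\delta^{2j}.$$
Choosing the best $\theta$ and multiplying by $1-\delta$ gives
$$\varepsilon^c\le\sqrt{\frac{(1-\delta)\ln n}{2(1+\delta)}}\sim\sigma L\quad\text{as }\delta\to1.$$
By (2), every limit point of $\varepsilon^c/\sigma$ is therefore $L+O(L^{-1}\ln L)$. Theorem 2(b) yields the second claim. ■
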